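# MAXIMIZING SUBMODULAR SET FUNCTIONS: ONE RECURRENCE FOR THE NEMHAUSER–WOLSEY BOUNDS

Claude

*Autonomous unpublished manuscript*

We consider the maximization of a nondecreasing submodular function $z$, with $z(\emptyset)=0$, over sets of cardinality $K$. For $0\le q<K$, Nemhauser and Wolsey bounded the ratio between the value of the $q$-enumeration plus greedy heuristic and the value of an integer programming relaxation built from the sets that the heuristic visits. We prove their theorem, with the same hypotheses and constant, by iterating one inequality. The proof uses neither linear programming duality nor a separate estimate for the enumerated set. It also gives their branch-and-bound guarantee, with the lower bound taken from the greedy solutions computed at the nodes.

## 1. Introduction

An exact maximization algorithm that is stopped early should leave three things behind.

(a) *A lower bound.* This is the value of a feasible solution, often supplied by a heuristic.

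(b) *An upper bound.* This is the value of a relaxation that keeps only some of the constraints.

(c) *A guarantee.* The ratio of the two bounds should be at least a constant known in advance.

Nemhauser and Wolsey [7] provided all three for the problem

$$
Z=\max\{z(S):\ S\subseteq N,\ |S|=K\}. \tag{1.1}
$$

Throughout, $N$ is finite, $1\le K\le |N|$, and $z$ is submodular and nondecreasing with $z(\emptyset)=0$. In terms of the increments $\rho_j(S)=z(S\cup\{j\})-z(S)$, which vanish for $j\in S$, submodularity and monotonicity say that

$$
\rho_j(A)\ge\rho_j(B)\ge 0,\qquad A\subseteq B\subseteq N,\quad j\in N. \tag{1.2}
$$

An example is the location objective $z(S)=\sum_i\max_{j\in S}c_{ij}$ with $c_{ij}\ge0$. When all sets of a given size $q$, $0\le q<K$, are enumerated and completed greedily, the guarantee of [7, Theorem 2] is $1-\beta_q$, where

$$
\beta_q=\frac{K-q}{K}\left(\frac{K-q-1}{K-q}\right)^{K-q}. \tag{1.3}
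$$

The constant $1-\beta_0$ was obtained for the location problem in [3]. In [8] the heuristic was shown to attain $(1-\beta_q)Z$ for problem (1.1), and in [6] this was shown to be best possible with $O(|N|^{q+1})$ function values, for fixed $K$. The theorem of [7] replaces $Z$ by an upper bound that may be strictly larger.

The proof in [7] selects one enumerated set $S$ and then has three parts. First, it averages the decreasing greedy increments of $S$ to bound the remaining increments by $z(S)/q$, and deduces that $z(S)$ is at least $q/K$ times the upper bound. This part has to be omitted when $q=0$. Second, it estimates the greedy completion of $S$ through an auxiliary linear program, using a duality argument from [8]. Third, it eliminates $z(S)$ between the two estimates.

The duality argument can be replaced by the familiar greedy recurrence, stated for instance in [1, Claim 2]. That substitution gives the simplest proof we know how to assemble from earlier work, and it still has all three parts. Separate estimates for the enumerated set also occur in later work on knapsack constraints [4].

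Here the first and third parts are removed, and only the recurrence remains. We keep the choice of $S$ from [7]. We also borrow the idea that the coefficient in the greedy inequality drops by one whenever an element of the optimal set is selected; see Conforti and Cornuéjols [2], and the guarantees in terms of overlap of Laitila and Moilanen [5]. Those results compare with $Z$, for which an inequality is available at every set. The relaxation has no constraint for any set of fewer than $q$ elements. Our observation is that the single constraint for $S$ supplies all $q$ missing inequalities, so that the recurrence can start at the empty set.

Section 2 proves the main theorem from (1.2) alone. Section 3 applies the argument to branch-and-bound. An example is worked out in the Appendix.

## 2. The relaxation for constraint generation

We describe the heuristic and the relaxation, and then compare their values. A *greedy step in* $M\subseteq N$ adds to the current set $S$ an element $j\in M-S$ with largest $\rho_j(S)$. Ties may be broken in any way.

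**The algorithm $G(q)$**

(i) *Enumeration.* List all $q$-element subsets of $N$.

(ii) *Completion.* Apply $K-q$ greedy steps in $N$ to each listed set.

Let $Z^{G(q)}$ be the largest value of a completed set. Let $F(q)$ consist of all sets of sizes $q,\dots,K-1$ that occur in these runs. The relaxation of [7] is

$$
\begin{aligned}
\eta^{G(q)}=\max\quad&\eta,\\
&\eta\le z(S)+\sum_{j\in N-S}\rho_j(S)y_j,\quad S\in F(q),\\
&\sum_{j\in N}y_j=K,\qquad y_j\in\{0,1\},\quad j\in N.
\end{aligned}\tag{2.1}
$$

**Theorem 1** ([7, Theorem 2]). *Let $z$ be submodular and nondecreasing with $z(\emptyset)=0$, and let $0\le q<K$. Every execution of $G(q)$ satisfies*

$$
Z^{G(q)}\ge(1-\beta_q)\,\eta^{G(q)}.
$$

**Proof.** Let $(\eta,y)$ be optimal in (2.1), and let $T=\{j:y_j=1\}$. From $S^0=\emptyset$ take $q$ greedy steps in $T$, obtaining $S^1,\dots,S^q$. Continue with the sets $S^{q+1},\dots,S^K$ that $G(q)$ produced from $S^q$. Put $\delta_t=z(S^{t+1})-z(S^t)$. At each step every unused element of $T$ is a candidate, so (1.2) gives

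$$
\rho_j(A)\le\rho_j(S^t)\le\delta_t,\qquad j\in T,\quad A\supseteq S^t. \tag{2.2}
$$

For $0\le t<K$ let $s=\max(t,q)$. Then $S^s\in F(q)$, and its constraint reads

$$
\eta-z(S^t)\le\bigl[z(S^s)-z(S^t)\bigr]+\sum_{j\in T-S^q}\rho_j(S^s). \tag{2.3}
$$

The bracket is the gain from adding $s-t$ elements of $T$ to $S^t$ one at a time. So the right side is a sum of

$$
k_t=(s-t)+(K-q)=K-\min(t,q)
$$

increments, each at most $\delta_t$ by (2.2). Hence $\eta-z(S^t)\le k_t\delta_t$, that is,

$$
\eta-z(S^{t+1})\le\Bigl(1-\frac1{k_t}\Bigr)\bigl(\eta-z(S^t)\bigr). \tag{2.4}
$$

The factors $1-1/k_t$ are nonnegative, and iterating from $z(S^0)=0$ gives

$$
\eta-Z^{G(q)}\le\eta-z(S^K)\le
\left(\prod_{t=0}^{q-1}\frac{K-t-1}{K-t}\right)\left(\frac{K-q-1}{K-q}\right)^{K-q}\eta=\beta_q\,\eta.\qquad\square
$$

For any $S,T\subseteq N$, adding the elements of $T-S$ to $S$ one at a time and using (1.2) gives

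$$
z(T)\le z(S\cup T)\le z(S)+\sum_{j\in T-S}\rho_j(S).
$$

Thus $Z^{G(q)}\le Z\le\eta^{G(q)}$. In particular $\eta^{G(q)}>0$ unless $z$ is identically zero, and Theorem 1 can then be written as a ratio, as it is in [7]. Both corollaries of that theorem follow as well.

**Corollary 1.** *Under the hypotheses of Theorem 1, $Z^{G(q)}\ge(1-\beta_q)Z$ and $Z\ge(1-\beta_q)\eta^{G(q)}$.*

## 3. The relaxations for branch-and-bound

A node of the tree in [7, Section 4] is a pair $(S,N^S)$ of disjoint sets. The elements of $S$ have been selected, and those of $N^S$ are still free. The root is $(\emptyset,N)$. We need only the following two rules of the algorithm.

*Branching.* List $N^S$ as $j_1,\dots,j_r$ in nonincreasing order of $\rho_j(S)$. The children are those pairs $(S\cup\{j_i\},\{j_{i+1},\dots,j_r\})$ that contain at least $K$ elements in all.

*Bounding.* At a node with $|S|=q<K$, take greedy steps in $N^S$ to obtain $S=S^q,\dots,S^K$. The lower bound is $\underline Z^S=z(S^K)$, and the upper bound is

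$$
\begin{aligned}
\bar Z^S=\max\quad&\eta,\\
&\eta\le z(S^t)+\sum_{j\in N^S-S^t}\rho_j(S^t)y_j,\quad t=q,\dots,K-1,\\
&\sum_{j\in N^S}y_j=K-q,\qquad 0\le y_j\le1,\quad j\in N^S.
\end{aligned}\tag{3.1}
$$

**Theorem 2** (cf. [7, Theorems 3 and 4]). *Under the hypotheses of Theorem 1, every node with $|S|=q$ satisfies*

$$
\underline Z^S\ge(1-\beta_q)\,\bar Z^S.
$$

**Proof.** Let $(\eta,y)$ be optimal in (3.1), and put $T=S\cup N^S$. Let $S^0,\dots,S^q$ be the selected sets on the path from the root to the node. Branching discards every element listed before the one it selects, so each step along this path is a greedy step in $T$. So is each step from $S^q$ to $S^K$. Therefore (2.2) holds. With $\delta_t$, $s$ and $k_t$ as before, the constraint for $S^s$ gives

$$
\eta-z(S^t)\le\bigl[z(S^s)-z(S^t)\bigr]+\sum_{j\in N^S}\rho_j(S^s)y_j\le(s-t)\delta_t+(K-q)\delta_t=k_t\delta_t .
$$

This is (2.4), and the same product yields $\eta-z(S^K)\le\beta_q\eta$. $\square$

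At the root this is Theorem 3 of [7]. Taking maxima over the nodes evaluated at level $q$, when there are any, gives Theorem 4 of [7]:

$$
\max_{|S|=q}\underline Z^S\ \ge\ (1-\beta_q)\max_{|S|=q}\bar Z^S. \tag{3.2}
$$

In [7] the left side of (3.2) is identified with $Z^{G(q)}$. The two can differ, since $G(q)$ may use elements that a node has discarded. The Appendix shows that (3.2) can fail if the output of $G(q)$ is put on the left, so the theorem has to be read with the node values. This point does not affect Theorem 1.

## 4. Conclusion

For a nondecreasing submodular function with $z(\emptyset)=0$, the enumerated steps and the greedy steps obey the same rule. Along a suitable chain, step $t$ closes at least the fraction $1/(K-\min(t,q))$ of the gap to the upper bound. The two factors in (1.3), which come from different arguments in [7], are the first $q$ and the last $K-q$ terms of one product. The argument is the same for $q=0$ and $q>0$, and for the integer program (2.1) and the linear programs (3.1).

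## Appendix

Let $N=\{1,\dots,5\}$, $K=3$ and $q=1$, so that $1-\beta_q=5/6$. With $k=|S-\{1\}|$, define $z(S)$ by the table

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $1\notin S$ | 0 | 8 | 16 | 20 | 20 |
| $1\in S$ | 9 | 17 | 19 | 21 | 21 |

The increments along the rows are $8,8,4,0$ and $8,2,2,0$. The differences between the rows are $9,9,3,1,1$. All three sequences are nonnegative and nonincreasing, so $z$ is nondecreasing and submodular.

*The algorithm $G(1)$.* Every run either starts with element 1 or adds it at once. Hence $Z^{G(1)}=19$, whereas $Z=20$.

*Branch-and-bound.* Break ties by lowest index. The root has lower bound 19 and upper bound at least 20, and its first child also has lower bound 19. The second child $(\{2\},\{3,4,5\})$ is therefore evaluated. Its greedy steps give $\{2,3\}$ and $\{2,3,4\}$, so $\underline Z^{\{2\}}=20$. The constraints of (3.1) are

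$$
\eta\le 8+8(y_3+y_4+y_5),\qquad \eta\le16+4(y_4+y_5),\qquad y_3+y_4+y_5=2,\qquad 0\le y_j\le 1.
$$

The optimum is $\bar Z^{\{2\}}=24$, attained at $y_4=y_5=1$. Thus Theorem 2 holds with equality at this node, while $Z^{G(1)}/\bar Z^{\{2\}}=19/24<5/6$.
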